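# Direction Effects without a Change of Direction: Sharp Bounds for Circular Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

For circular outcomes, Wu (2025) proposed the average direction treatment effect (ADTE) and the average length treatment effect (ALTE) to separate a change in location from a change in concentration. We ask what the ADTE says about the direction effect within subgroups. Even in a randomized trial it can be large when no subgroup changes its mean direction. We prove that two resultant vectors can arise in this way exactly when the shortest network joining them to the origin has length at most one. Given the complete outcome distributions, the sharp identified set for a common subgroup effect is an arc. It has positive length for every pair of densities, and it is the whole circle exactly when the zonoid depths of the origin sum to at least one. For concentrated outcomes with finite third moments its length is of the order of the spread cubed, with a constant given by a martingale transport problem. Finally, inverse probability weighting and linear programming give a confidence set that approaches the arc at the root-$n$ rate.

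## 1 Introduction

*Circular statistics* summarizes a distribution of angles or clock times by the direction and length of its mean resultant vector (Mardia and Jupp, 2000). Wu (2025) defined the ADTE and ALTE as the changes in these two quantities under a treatment, and applied them to bedtimes. However, the direction of a sum of vectors depends on their lengths. For instance, take two equally large groups whose mean bedtimes are 22:00 and 02:00, with or without treatment. Their mean resultant lengths are $0.9$ and $0.3$ under control, and $0.3$ and $0.9$ under treatment. The treatment changes only concentration within each group, yet the ALTE is zero and the ADTE is 129 minutes.

In causal inference, such a disagreement without confounding is called non-collapsibility (Greenland et al., 1999). Gail et al. (1984) and Neuhaus and Jewell (1993) studied it in nonlinear regression. In the best known case, the odds ratio, pooling attenuates a common effect but cannot create one. For non-Euclidean outcomes, Kurisu et al. (2024) defined effects through Fréchet means, and Kurisu et al. (2026) bounded them under sample selection. Closest in spirit, Chabassier et al. (2026) distinguished population, local and individual effects for elastic means of curves, and proved that the individual effect is not identified. We know of no earlier bound on the gap between population and subgroup direction effects.

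In this article, we determine how large that gap can be. The answer in terms of resultant vectors is the length of a Steiner tree. The answer in terms of complete distributions is an arc, whose size we study and which we estimate. The duality we use is modeled on Bayesian persuasion (Kamenica and Gentzkow, 2011; Kolotilin et al., 2023). The extremal couplings for concentrated outcomes are of the curtain type introduced by Beiglböck and Juillet (2016). Estimating an identified set by a level set of a criterion follows Chernozhukov et al. (2007).

Section 2 defines the identified set. Section 3 presents the confidence set and the main theorems. Section 4 gives numerical values, Section 5 returns to Wu's data example, and Section 6 concludes. The proofs are in the Supporting Information.

## 2 Subgroup Effects for Circular Outcome

### 2.1 Resultant Vectors and Conditions

We identify the plane with $\mathbb C$, write $\langle v,z\rangle=\operatorname{Re}(\bar vz)$, and let $\mathbb D$ be the closed unit disc. For $a\in\{0,1\}$, let $\Theta^{(a)}$ be the potential outcome, and let $P_a$ be the law of $Z_a=\exp(i\Theta^{(a)})$. Put
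$$\phi_a\triangleq E(Z_a)=\rho_ae^{i\mu_a}.$$
The ADTE is $\tau=\mu_1-\mu_0$ modulo $2\pi$, and the ALTE is $\xi=\rho_1-\rho_0$. We use the following conditions.

- **(C1)** $\rho_0>0$ and $\rho_1>0$.
- **(C2)** Neither $P_a$ is carried by a closed half circle. Equivalently, $\gamma\triangleq\min_a\min_{|u|=1}E\langle u,Z_a\rangle_+>0$.
- **(C3)** The observations $(A_l,\mathbf X_l,\Theta_l)_{l=1}^n$ are independent and identically distributed, $\Theta=\Theta^{(A)}$, and $A$ is independent of the potential outcomes given $\mathbf X$. The covariates are bounded, and the propensity score follows a logistic model with nonsingular information.

Condition (C1) makes $\tau$ well defined. Conditions (C2) and (C3) are needed only for estimation.

### 2.2 The Identified Set

Let $U$ be a baseline characteristic, possibly unobserved. The conditional laws $Q_a$ of $Z_a$ given $U$ form a random pair with $E(Q_a)=P_a$. We call any such pair a *stratification*. Every stratification is realized in a randomized trial: draw $U=(Q_0,Q_1)$, draw the potential outcomes from it, and assign treatment independently.

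Let $\Phi_a=E(Z_a\mid U)$, $\Phi=(\Phi_0,\Phi_1)$ and $r_a=|\Phi_a|$. The *subgroup effect* is $\arg(\Phi_1\bar\Phi_0)$. We say that it equals $t$ when $\Phi$ lies in the cone
$$\mathcal A_t\triangleq\{(s_0u,\;s_1ue^{it}):s_0,s_1\ge0,\ |u|=1\}.$$
The sharp identified set for a common subgroup effect, given $P_0$ and $P_1$, is
$$\mathcal T\triangleq\{t:\text{some stratification has }\Phi\in\mathcal A_t\text{ almost surely}\}.\tag{1}$$
The trivial stratification shows that $\tau\in\mathcal T$. For a difference of ordinary means, the analogous set is a single point.

A subgroup with $r_0r_1=0$ is compatible with every $t$. This convention only takes a closure. Indeed, let $\mathrm{WC}(\mu,\rho)$ be the wrapped Cauchy law with resultant vector $\rho e^{i\mu}$. Mixing each $Q_a$ with a fraction $\varepsilon$ of $\mathrm{WC}(\arg u+at,1/2)$ makes both lengths positive, keeps the effect $t$, and moves $P_a$ by at most $\varepsilon$ in total variation.

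A *witness* is a function $F(z_0,z_1)=f_0(z_0)+f_1(z_1)$ on $\mathbb D^2$, with each $f_a$ bounded, concave and upper semicontinuous, such that $Ef_0(Z_0)+Ef_1(Z_1)>0$. It *refutes* the values in
$$\mathcal R(F)\triangleq\{t:F\le0\text{ on }\mathcal A_t\cap\mathbb D^2\}.$$

**Lemma 2.1 (Duality).** *The set $\mathcal T$ is closed, and $t\notin\mathcal T$ if and only if some witness refutes $t$.*

Appendix A contains the proof.

## 3 Methodology

### 3.1 Inverse Probability Weighted Confidence Sets

Let $w_l^{(a)}$ be the Hájek weights used by Wu (2025). They vanish unless $A_l=a$, are otherwise inversely proportional to the fitted probability of treatment $a$, and sum to one. They give the estimator $\widetilde P_a$ that puts mass $w_l^{(a)}$ at $e^{i\Theta_l}$.

To examine a value $t$, we divide the units fractionally among $N\ge2$ subgroups. Subgroup $j$ should point in direction $2\pi j/N+at$ in arm $a$. Put $\psi(z)=|\operatorname{Im}z|+(-\operatorname{Re}z)_+$ and
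$$\widehat e(t)\triangleq\min_{x}\sum_{a=0}^1\sum_{j=1}^N\psi\Big(\sum_{l=1}^nw_l^{(a)}x_{lj}\,e^{i(\Theta_l-at-2\pi j/N)}\Big),\tag{2}$$
where the minimum is subject to
$$x_{lj}\ge0,\qquad \sum_jx_{lj}=1,\qquad \sum_lw_l^{(0)}x_{lj}=\sum_lw_l^{(1)}x_{lj}.$$
The last constraint gives each subgroup the same share of both arms. Problem (2) is a linear program. For a tolerance $c_n>0$, define
$$\widehat{\mathcal T}\triangleq\{t:\widehat e(t)\le\sqrt2\,c_n+2\pi/N\}.\tag{3}$$

### 3.2 Theoretical Results

We begin with what the resultant vectors alone imply. For $\delta\in[0,\pi]$, let
$$L(\delta)\triangleq\min_{w\in\mathbb C}\{|w|+|\rho_0-w|+|\rho_1e^{i\delta}-w|\}.$$
This is the length of the Steiner tree, or shortest network, joining $0$, $\rho_0$ and $\rho_1e^{i\delta}$. Write $\rho_-\le\rho_+$ for the ordered lengths.

**Theorem 3.1.** *Fix nonzero $\phi_0,\phi_1\in\mathbb D$. Let $I$ be a point or a closed arc of length at most $2\pi/3$, and let $\delta$ be the angular distance from $\tau$ to $I$.*

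*(i) There is a population with these resultant vectors and with all subgroup effects in $I$ if and only if $L(\delta)\le1$.*

*(ii) Three subgroups with a common effect then suffice. If $L(\delta)<1$, their laws can be wrapped Cauchy with lengths in $(0,1)$.*

*(iii) The inequality $L(\delta)\le1$ is equivalent to $\delta\le\delta^*$, where*
$$\delta^*=\begin{cases}\pi,&\rho_0+\rho_1\le1,\\[4pt] \arccos\dfrac{\rho_+^2+2\rho_--1}{2\rho_0\rho_1},&\rho_+^2\ge1-\rho_-+\rho_-^2,\\[8pt] \arccos\dfrac{\rho_0^2+\rho_1^2-1}{2\rho_0\rho_1}-\dfrac\pi3,&\text{otherwise.}\end{cases}\tag{4}$$

*(iv) The length $2\pi/3$ cannot be increased.*

Taking $I=\{0\}$, the resultant vectors prove that some subgroup changed direction precisely when $|\tau|>\delta^*$, with $\tau$ read in $(-\pi,\pi]$. If $0<|\tau|<\delta^*$, every subgroup may have moved against the ADTE. For clock times, the same margin $\delta^*$ applies when the subgroup effects vary within any eight-hour range.

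We next use the complete distributions. Define
$$b_a\triangleq\inf_{v\in\mathbb C}E(1-\langle v,Z_a\rangle)_+.$$
By the minimax theorem, $b_a$ is the largest fraction of the population that can have zero resultant vector in arm $a$. This is the zonoid depth of the origin (Koshevoy and Mosler, 1997).

**Theorem 3.2.** *Under (C1),*

*(i) $\mathcal T$ is a closed arc containing $\tau$, possibly a point or the whole circle;*

*(ii) $\mathcal T$ is the whole circle if and only if $b_0+b_1\ge1$;*

*(iii) $\tau$ is an interior point of $\mathcal T$ whenever each $P_a$ has at least three support points.*

Part (iii) shows that no other contrast of $P_0$ and $P_1$ can recover the common subgroup effect. Nevertheless, the arc can be far shorter than (4) allows. For outcomes with spread $\varepsilon$, the margin $\delta^*$ is of order $\varepsilon^2$, whereas $\mathcal T$ obeys a cube law.

**Theorem 3.3.** *Let $\Theta^{(a)}=\theta_a+\varepsilon Y_a$, where $\theta_a$ is constant and $Y_a$ has a density, mean zero and a finite third absolute moment. Denote the ADTE and the set (1) by $\tau_\varepsilon$ and $\mathcal T_\varepsilon$. Define*
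$$\mathcal K\triangleq\Big\{\tfrac12E\{M(Y_1^2-Y_0^2)\}:E(Y_0\mid M)=E(Y_1\mid M)=M\Big\},$$
*over all joint laws of $(M,Y_0,Y_1)$ with the given laws of $Y_0$ and $Y_1$. Then*

*(i) $\mathcal K$ is a compact interval with zero in its interior;*

*(ii) as $\varepsilon\downarrow0$, $\varepsilon^{-3}(\mathcal T_\varepsilon-\tau_\varepsilon)\to\mathcal K$ in Hausdorff distance, with differences read in $(-\pi,\pi]$;*

*(iii) if both $Y_a$ are uniform on $[-1,1]$, then $\mathcal K=[-1/(9\sqrt3),\,1/(9\sqrt3)]$.*

Finally, we consider (3). Let $W_n$ be the sum over $a$ of the 1-Wasserstein distances between $\widetilde P_a$ and $P_a$, for the cost $|z-z'|$.

**Theorem 3.4.** *Under (C1)–(C3), there is a constant $C$, depending only on $P_0$ and $P_1$, such that*

*(i) on the event $W_n\le c_n$,*
$$\mathcal T\subset\widehat{\mathcal T}\subset\{t:\operatorname{dist}(t,\mathcal T)\le C(c_n+N^{-1})\};$$

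*(ii) $W_n=O_P(n^{-1/2})$.*

Thus, with $N\ge n^{1/2}$ and $c_n$ a sufficiently large multiple of $n^{-1/2}$, the set (3) covers the entire arc and exceeds it by $O(n^{-1/2})$, with asymptotic probability as close to one as desired.

An explicit, conservative choice is available under simple randomization, with equal weights within arms of sizes $n_0,n_1\ge1$. An empirical distribution function based on $m$ observations has uniform error above $x$ with probability at most $2e^{-2mx^2}$ (Massart, 1990). Hence
$$c_n=2\pi\sum_a\{\log(4/\alpha)/(2n_a)\}^{1/2}$$
gives coverage at least $1-\alpha$ in finite samples.

## 4 Numerical Studies

### 4.1 Design

We evaluate the formulas directly, without simulation. Both arms have length $\rho$, and $2\pi$ corresponds to 24 hours.

(i) *Scenario 1: only the resultant vectors are known.* The largest gap between $\tau$ and a common subgroup effect is $2\arcsin\{1/(2\rho)\}-\pi/3$ for $\rho>1/2$, and $\pi$ otherwise.

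(ii) *Scenario 2: both laws are wrapped Cauchy.* Rotate both mean directions to zero. The densities are at least $p/(2\pi)$, where $p=(1-\rho)/(1+\rho)$. Remove a subgroup of mass $p/2$ that is uniform on the circle under control and on the upper half circle under treatment. The remainder has resultant vectors proportional to $(\rho,\rho-ip/\pi)$. A gap of $\arctan\{p/(\pi\rho)\}$ is therefore attainable.

(iii) *Scenario 3: both laws are uniform on arcs of half-length $\varepsilon$.* The largest gap is $\varepsilon^3/(9\sqrt3)+o(\varepsilon^3)$.

### 4.2 Result

**Table 1.** Gap between the ADTE and a common subgroup effect, in minutes.

| $\rho$ | 0.99 | 0.95 | 0.90 | 0.80 | 0.70 | 0.60 |
|---|---|---|---|---|---|---|
| Scenario 1, exact maximum | 2.7 | 14.1 | 30.0 | 69.5 | 124.7 | 211.5 |
| Scenario 2, attainable value | 0.4 | 2.0 | 4.3 | 10.1 | 18.4 | 30.2 |

Both rows are of order $1-\rho$ as $\rho\to1$. The Steiner bound therefore has the correct order for wrapped Cauchy outcomes. In Scenario 3 the order improves to $(1-\rho)^{3/2}$.

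## 5 Data Analysis

For the bedtimes of railroad dispatchers, Wu (2025) reports an ADTE of magnitude $0.243$ radians, about 56 minutes, and a Hájek ALTE of $0.184$. We take these estimates at face value and put $\rho_1=\rho_0+0.184$.

The length $L(0.243)$ is then convex in $\rho_0$, is below one at $\rho_0=0$, and reaches one at $\rho_0\approx0.73$. Above this value, some subgroup must have changed its mean bedtime, however the subgroups are defined. Below it, both reported effects can be produced by changes in regularity alone.

The text of that article does not state $\rho_0$, and we have not reanalyzed the records. The calculation shows why both lengths should be reported with the ADTE and ALTE.

## 6 Summary

The ADTE describes the movement of the population mean direction, and it need not be an average of subgroup effects. We have found the exact size of the discrepancy given the resultant vectors. Given the complete distributions, we have shown that the identified set is an arc, determined when it is informative, derived its limit for concentrated outcomes, and estimated it at the root-$n$ rate.

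Sharpness here refers to the two marginal laws. If the subgroups are known to refine the levels of a measured covariate, the bounds apply within each level and can be intersected. We have evaluated $\mathcal K$ in closed form only for uniform laws.

---

# Supporting Information

## A Proof of Lemma 2.1

For any witness and any stratification, Jensen's inequality gives
$$EF(\Phi)\ge Ef_0(Z_0)+Ef_1(Z_1)>0.\tag{A.1}$$
Hence a refuted value is not in $\mathcal T$.

Conversely, let $K_t$ be the weakly compact set of pairs of laws whose resultant vectors lie in $\mathcal A_t$. The mixtures of members of $K_t$ form a compact convex set. If $t\notin\mathcal T$, this set excludes $(P_0,P_1)$. Separation gives continuous functions $h_0,h_1$ on the circle with
$$\sum_a\int h_a\,dQ_a\le0<\sum_a\int h_a\,dP_a\quad\text{for all }(Q_0,Q_1)\in K_t.$$
Let $f_a(z)$ be the maximum of $\int h_a\,dQ$ over laws $Q$ with resultant vector $z$. It is bounded, concave and upper semicontinuous, and it equals $h_a$ on the circle. Thus $f_0+f_1$ is a witness refuting $t$.

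For closedness, let $t_k\in\mathcal T$ tend to $t$. The laws of the corresponding stratifications have a weakly convergent subsequence, whose limit still averages to $(P_0,P_1)$. The distance from $\Phi_1\bar\Phi_0e^{-it}$ to $[0,\infty)$ is jointly continuous in $(Q_0,Q_1,t)$ and vanishes exactly when $\Phi\in\mathcal A_t$. Its expectation is zero in the limit, so $t\in\mathcal T$. $\square$

## B Proof of Theorem 3.1

We use the classical solution of the Fermat–Torricelli problem (Boltyanski et al., 1999). If a triangle has an angle of at least $2\pi/3$, that vertex minimizes the sum of distances to the vertices. Otherwise the minimum is the distance from any vertex to the apex of the equilateral triangle erected outward on the opposite side. Therefore
$$L(\delta)=\begin{cases}\rho_0+\rho_1,&\delta\ge2\pi/3,\\ \rho_-+|\rho_+e^{i\delta}-\rho_-|,&\text{the angle at the vertex of modulus }\rho_-\text{ is at least }2\pi/3,\\ |\rho_0+\rho_1e^{i(\delta-2\pi/3)}|,&\text{otherwise.}\end{cases}\tag{B.1}$$

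*Part 1: Necessity.* Since $L(0)=\rho_+\le1$, assume $\delta>0$. By rotating the arms and reflecting the circle if needed, we may take
$$I=[-\ell,0],\qquad \phi_0=\rho_0,\qquad \phi_1=\rho_1e^{i\delta},\qquad \delta\le\pi-\ell/2.$$
Exchanging the arms and reflecting preserves all effects, so we may also take $\rho_0\le\rho_1$. In the three cases of (B.1), choose $v_0,v_1$ as follows.

1. Take $v_0=1$ and $v_1=e^{i\delta}$.
2. Take $v_1=e^{i\chi}$ and $v_0=1-v_1$, where $\chi=\arg(\phi_1-\phi_0)\in(0,\pi/3]$.
3. Take $v_0$ to be the unit vector along $\phi_0+e^{-2\pi i/3}\phi_1$, and $v_1=e^{2\pi i/3}v_0$.

In each case,
$$\max\{|v_0|,|v_1|,|v_0+v_1|\}\le1,\qquad\langle v_0,\phi_0\rangle+\langle v_1,\phi_1\rangle=L(\delta).$$
The angle $\beta$ from $v_0$ to $v_1$ is $\delta$, $(\pi+\chi)/2$ and $2\pi/3$, respectively. Since $\ell\le2\pi/3$, we have $0\le\beta\le\pi-\ell/2$. Hence $\cos(\beta+s)\le\cos\beta$ for $s\in[0,\ell]$.

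A subgroup with $\Phi=(r_0u,r_1ue^{-is})$ therefore satisfies
$$\langle v_0,\Phi_0\rangle+\langle v_1,\Phi_1\rangle\le|r_0v_0+r_1v_1e^{is}|\le|r_0v_0+r_1v_1|\le1.$$
The last step holds because a convex function of $(r_0,r_1)\in[0,1]^2$ is maximized at a corner. Taking expectations gives $L(\delta)\le1$.

*Part 2: Sufficiency.* Rotate arm 1 so that a point of $I$ nearest to $\tau$ becomes zero. Let $w$ be the Fermat point of $0,\phi_0,\phi_1$. Put $e_1=w$, $e_2=\phi_0-w$ and $e_3=\phi_1-w$, so that $L=L(\delta)=\sum_j|e_j|$.

Give subgroup $j$ probability $|e_j|/L$ and direction $\arg e_j$ in both arms, omitting it if $e_j=0$. Give the three subgroups the lengths
$$(r_0,r_1)=(L,L),\quad(L,0),\quad(0,L).$$
These are admissible when $L\le1$. The population vectors are $e_1+e_2=\phi_0$ and $e_1+e_3=\phi_1$.

If $L<1$, solve $e_2'+\varepsilon e_3'=e_2$ and $\varepsilon e_2'+e_3'=e_3$. For small $\varepsilon>0$, the sum $L'=|e_1|+|e_2'|+|e_3'|$ is below one. Repeat the construction with $e_1,e_2',e_3'$ and lengths $(L',L')$, $(L',\varepsilon L')$, $(\varepsilon L',L')$. Wrapped Cauchy laws realize these vectors. This proves (i) and (ii).

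*Part 3: The threshold.* By (B.1), $L$ increases continuously and strictly from $\rho_+$ to $\rho_0+\rho_1$ on $[0,2\pi/3]$, and is constant afterwards. If $\rho_0+\rho_1>1$, the equation $L=1$ has one root. This root belongs to the second case exactly when the triangle with sides $\rho_-$, $1-\rho_-$, $\rho_+$ has an angle of at least $2\pi/3$ opposite $\rho_+$. That condition is $\rho_+^2\ge1-\rho_-+\rho_-^2$. The cosine rule now gives (4).

*Part 4: Longer arcs.* Let $I=[-\ell,0]$ with $2\pi/3<\ell<2\pi$. Give mass $1-\varepsilon$ to $\Phi=(1,1)$ and mass $\varepsilon$ to $\Phi=(-e^{i\ell/2},-e^{-i\ell/2})$. Both effects lie in $I$, and $\phi_0=\bar\phi_1$. For small $\varepsilon$, we have $\delta=2\arg\phi_1$, and the third case of (B.1) gives
$$L(\delta)=\operatorname{Re}\phi_1+\sqrt3\operatorname{Im}\phi_1=1+\varepsilon\{2\sin(\ell/2-\pi/6)-1\}>1.\qquad\square$$

## C Proof of Theorem 3.2

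*Part 1: Each witness refutes a connected set.* Suppose $\mathcal R(F)$ is nonempty. A point with a zero coordinate belongs to every $\mathcal A_t$, so the convex set $\{F>0\}$ contains no such point. Its image under the continuous map $z\mapsto\arg(z_1\bar z_0)$ is connected, and this image is the complement of $\mathcal R(F)$. On a circle, the complement of a connected set is connected.

*Part 2: A connected family of simple witnesses.* Define
$$\mathcal V\triangleq\Big\{v=(v_0,v_1):\sum_aE(1-\langle v_a,Z_a\rangle)_+<1\Big\}.$$
This set is convex, and it is nonempty exactly when $b_0+b_1<1$. For $v\in\mathcal V$, both $v_a$ are nonzero and
$$F^v(z)\triangleq1-\sum_a(1-\langle v_a,z_a\rangle)_+$$
is a witness. Put $t(v)=\arg(v_1\bar v_0)+\pi$ and $\|v\|=\max_a|v_a|$. The set $\mathcal S=t(\mathcal V)$ is connected.

If $F^v(z)>0$, both $\langle v_a,z_a\rangle$ are positive and their sum exceeds one. Let $\vartheta_a\in(-\pi/2,\pi/2)$ be the angle from $v_a$ to $z_a$. The distance from $\arg(z_1\bar z_0)$ to $t(v)$ is then
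$$\pi-|\vartheta_1-\vartheta_0|\ge\sum_a(\pi/2-|\vartheta_a|)\ge\sum_a\cos\vartheta_a>1/\|v\|.$$
Consequently,
$$\{t:\operatorname{dist}(t,t(v))\le1/\|v\|\}\subset\mathcal R(F^v).\tag{C.1}$$

*Part 3: Every nonempty $\mathcal R(F)$ meets $\mathcal S$.* Put $\kappa=-F(0,0)\ge0$, and let $g_a$ be a supergradient of $f_a$ at zero. Since $F(z_0,0)\le0$ and $F(0,z_1)\le0$, we have
$$f_a(z_a)-f_a(0)\le\min\{\kappa,\langle g_a,z_a\rangle\}.$$
Summing over $a$ gives
$$F(z)\le\kappa-\sum_a(\kappa-\langle g_a,z_a\rangle)_+.$$
Because $EF(Z_0,Z_1)>0$, it follows that $\kappa>0$ and $v=(g_0,g_1)/\kappa\in\mathcal V$. Thus $F\le\kappa F^v$, and (C.1) gives $t(v)\in\mathcal R(F)$.

By Lemma 2.1, the complement of $\mathcal T$ is the union of the connected sets $\mathcal R(F)$. It contains the connected set $\mathcal S$, which meets every nonempty $\mathcal R(F)$. The complement is therefore connected, and it is nonempty exactly when $\mathcal V$ is. This proves (i) and (ii).

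*Part 4: The interior.* Three points of a circle are not collinear, so $Z_a$ has a nonsingular real covariance matrix. For every small $\zeta_a\in\mathbb C$, there is thus a real affine function $h_a$ with
$$|h_a|\le1\text{ on the circle},\qquad Eh_a(Z_a)=0,\qquad E\{h_a(Z_a)Z_a\}=\phi_a\zeta_a.$$
Use two equally likely subgroups with laws $(1\pm h_a)P_a$. Their resultant vectors are $\phi_a(1\pm\zeta_a)$. For $\zeta_1=x+iy$ and $\zeta_0=-x+iy$, both subgroup effects equal
$$\tau+\arctan\frac{y}{1+x}-\arctan\frac{y}{1-x}.$$
These values fill a neighborhood of $\tau$ as $(x,y)$ varies near zero. $\square$

## D Proof of Theorem 3.3

We take $\theta_0=\theta_1=0$. In this appendix $P_a$ denotes the law of $Y_a$. Any stratification of the circular laws lifts to one of these laws, by drawing $Y_a$ from its conditional law given $Z_a$.

We repeatedly use that the variables $|E(Y_a\mid U)|^3$ are uniformly integrable over all $U$. Thus the expectations of the cubic monomials below pass to weak limits. So do the martingale constraints, written as $E\{(Y_a-M)g(M)\}=0$ for bounded continuous $g$.

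*Part 1: The set $\mathcal K$.* The preceding observation and tightness give compactness. Mixing joint laws gives convexity.

Since $1,Y_a,Y_a^2$ are linearly independent, for all small $m,x_0,x_1$ there are functions $h_a$ with $|h_a|\le1$ and
$$Eh_a(Y_a)=0,\qquad E\{h_a(Y_a)Y_a\}=m,\qquad E\{h_a(Y_a)Y_a^2\}=x_a.$$
Two equally likely subgroups with laws $(1\pm h_a)P_a$ give the value $m(x_1-x_0)/2$. This proves (i).

*Part 2: All limit points belong to $\mathcal K$.* Take $t\in\mathcal T_\varepsilon$ and a corresponding stratification, with $Y_0$ and $Y_1$ conditionally independent given $U$. Put
$$s=t-\tau_\varepsilon,\qquad M_a=E(Y_a\mid U),\qquad\vartheta_a=\varepsilon Y_a-\mu_a.$$
Here $\mu_a=O(\varepsilon^3)$, $E\sin\vartheta_a=0$, and
$$E\{e^{i(\vartheta_1-\vartheta_0)}\mid U\}=r_0r_1e^{is}.\tag{D.1}$$
Taking expectations shows that $E(r_0r_1)\to1$ and $s\to0$, uniformly over these stratifications. The imaginary part gives
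$$E(r_0r_1)\sin s=E\{\sin\vartheta_0(1-\cos\vartheta_1)-\sin\vartheta_1(1-\cos\vartheta_0)\}.$$
After division by $\varepsilon^3$, the integrand converges locally uniformly to $(Y_0Y_1^2-Y_1Y_0^2)/2$. It is bounded in absolute value by a constant times $1+|Y_0|^3+|Y_1|^3$. Hence, again uniformly,
$$\varepsilon^{-3}s=\tfrac12E(M_0Y_1^2-M_1Y_0^2)+o(1).\tag{D.2}$$

In particular $s=O(\varepsilon^3)$. The imaginary part of (D.1), together with $|\sin x-x|\le|x|^3/6$, now gives $E|M_1-M_0|=O(\varepsilon^2)$. Every weak limit of $(M_0,M_1,Y_0,Y_1)$ therefore has the form $(M,M,Y_0,Y_1)$ with $E(Y_a\mid M)=M$. By (D.2), every limit point of $\varepsilon^{-3}s$ lies in $\mathcal K$.

*Part 3: All points of $\mathcal K$ are approached.* Start from a feasible law of $(M,Y_0,Y_1)$. Approximate $M$ in $L^3$ by its conditional mean on a finite partition of its range. Then mix each conditional law with a small fraction $\lambda>0$ of $P_a$. These steps change the value arbitrarily little. It thus suffices to treat finitely many subgroups with probabilities $p_j>0$, laws $Q_{aj}\ge\lambda P_a$, and the same mean $m_j$ in both arms.

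Choose a bounded $h$ with $Eh(Y_1)=0$ and $E\{h(Y_1)Y_1\}=1$. Put
$$\phi_{aj}=\int e^{i\varepsilon y}\,dQ_{aj}(y),\qquad\chi=E\{h(Y_1)e^{i\varepsilon Y_1}\}=i\varepsilon+O(\varepsilon^2).$$
Equality of the means gives $\operatorname{Im}(\phi_{1j}\bar\phi_{0j})=O(\varepsilon^3)$. For $|t|\le\varepsilon^2$, define
$$c_j(t)=-\frac{\operatorname{Im}(\phi_{1j}\bar\phi_{0j}e^{-it})}{\operatorname{Im}(\chi\bar\phi_{0j}e^{-it})}=\frac{t+O(\varepsilon^3)}{\varepsilon+O(\varepsilon^2)}.$$
The continuous function $\sum_jp_jc_j(t)$ has opposite signs at $t=\pm\varepsilon^2$, so it has a zero $t_\varepsilon$.

Replace $Q_{1j}$ by $Q_{1j}+c_j(t_\varepsilon)hP_1$. Since $c_j=O(\varepsilon)$, these are probability laws for small $\varepsilon$, and they average to $P_1$. The numbers $(\phi_{1j}+c_j\chi)\bar\phi_{0j}e^{-it_\varepsilon}$ are real and tend to one. Hence $t_\varepsilon\in\mathcal T_\varepsilon$. By (D.2), $\varepsilon^{-3}(t_\varepsilon-\tau_\varepsilon)$ tends to the chosen value. With Part 2 and compactness, this proves (ii).

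*Part 4: Uniform laws.* Using independent randomization at atoms, write $M=m(S)$, where $S$ is uniform on $(0,1)$, $m$ is nondecreasing, and $E(Y_a\mid S)=m(S)$. Define
$$q(s)=s(1-s),\qquad k(s)=-\frac1{q(s)}\int_0^sm,\qquad H(s)=E\{(Y_0^2-Y_1^2)\mathbf 1(S\le s)\}.$$
Since $m$ is nondecreasing, $|m|\le1$ and $\int_0^1m=0$, we have $0\le k\le2$. Also $m=-(qk)'$ almost everywhere, so $qk'$ is bounded and $q(1-k^2)$ is Lipschitz.

Given $S\le s$, the variable $Y_1$ has mean $-(1-s)k$ and density at most $1/(2s)$. Its conditional variance is therefore at least $s^2/3$. Given $S>s$, the variable $Y_0$ likewise has mean $sk$ and variance at least $(1-s)^2/3$. Thus
$$H(s)\le\frac{1-s^3-(1-s)^3}{3}-qk^2=q(1-k^2).$$
Both sides vanish at the endpoints. Integrating by parts twice gives
$$E\{M(Y_1^2-Y_0^2)\}=\int H\,dm\le\int q(1-k^2)\,dm=\int_0^1(qk)'\{q(1-k^2)\}'\,ds.$$
Because $q''=-2$, the last integrand equals
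$$\{qq'(k-k^3)\}'+2q(k-k^3)-2k(qk')^2.$$
The first term integrates to zero and the last is nonpositive. Since $k-k^3\le2/(3\sqrt3)$ for $k\ge0$ and $\int_0^1q=1/6$, the integral is at most $2/(9\sqrt3)$.

For equality, take $k=1/\sqrt3$ and a random sign $R$, independent of $S$, with $E(R)=k$. Set
$$M=k(2S-1),\qquad Y_1=RS-k(1-S),\qquad Y_0=kS-R(1-S).$$
The two values of $R$ give $Y_1$ density $1/2$ on $[-k,1]$ and on $[-1,-k]$, and $Y_0$ is uniform in the same way. Both conditional means are $M$. The conditional variances differ by $(1-k^2)(2S-1)$, so
$$E\{M(Y_1^2-Y_0^2)\}=k(1-k^2)/3=2/(9\sqrt3).$$
Exchanging the arms gives the other endpoint. $\square$

## E Proof of Theorem 3.4

Let $d_t(z)$ be the distance from $z$ to $\mathcal A_t$ in the norm $|z_0|+|z_1|$. The main step is the following error bound. If $b_0+b_1<1$, then every stratification and every $t$ satisfy
$$E\,d_t(\Phi)\ge\frac{\gamma^4(1-b_0-b_1)}{10\pi^2}\operatorname{dist}(t,\mathcal T).\tag{E.1}$$
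We use the notation of Appendix C.

*Part 1: One witness for a neighborhood.* Let $t\notin\mathcal T$, and put
$$\eta=\tfrac12\min\{\gamma,\operatorname{dist}(t,\mathcal T)\},\qquad J=[t-\eta,t+\eta].$$
For $v\in\mathcal V$, we have $1>E\langle-v_a,Z_a\rangle_+\ge\gamma|v_a|$, so $\|v\|<1/\gamma$. If $J$ meets $\mathcal S$, then (C.1) provides a witness refuting all of $J$.

Otherwise $J$ and $\mathcal S$ are disjoint subintervals of the open interval complementary to $\mathcal T$. Take a witness $F$ for the endpoint of $J$ farther from $\mathcal S$ within that interval. The set $\mathcal R(F)$ is connected and meets $\mathcal S$, so it contains $J$.

In either case we have a witness $F$ refuting $J$. Scale it so that $\max F=F(z^*)=1$.

*Part 2: A lower bound near the origin.* Let $|y_a|\le\gamma/2$. A supergradient at $y_a$ gives a unit vector $u$ such that $f_a(z)\le f_a(y_a)$ whenever $\langle u,z\rangle\ge\gamma/2$. This region has $P_a$-probability at least $\gamma/2$, because $E\langle u,Z_a\rangle_+\ge\gamma$. Therefore
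$$\max f_a-f_a(y_a)\le\frac2\gamma E\{\max f_a-f_a(Z_a)\}.$$
The two expectations on the right sum to less than one. Hence $F(y_0,y_1)\ge-2/\gamma$.

*Part 3: Proof of (E.1).* Fix $z\in\mathbb D^2$. Let $z'$ be a nearest point of $\mathcal A_t$, and put
$$d=d_t(z),\qquad\lambda=\sin(\eta/2)\min_a|z_a'|,\qquad\lambda'=2d/\gamma,\qquad y=(z'-z)/\lambda',$$
with $y=0$ if $d=0$. Then $|y_a|\le\gamma/2$.

If $\lambda>0$, adding $\lambda z^*$ to $z'$ changes the argument of each coordinate by at most $\eta/2$. Thus, in all cases,
$$\frac{z+\lambda z^*+\lambda'y}{1+\lambda+\lambda'}\in\mathcal A_s\cap\mathbb D^2\quad\text{for some }s\in J.$$
The function $F$ is nonpositive at this point. By concavity, Part 2 and $\min_a|z_a'|\ge\min_a|z_a|-d$,
$$F(z)+\sin(\eta/2)\min_a|z_a|\le(1+4/\gamma^2)\,d\le5d/\gamma^2.$$
Substituting $z=\Phi$ and using (A.1), we obtain
$$\sin(\eta/2)\,E\min(r_0,r_1)\le5\gamma^{-2}E\,d_t(\Phi).\tag{E.2}$$

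For $v\in\mathcal V$, we also have $F^v(\Phi)\le\min_a\langle v_a,\Phi_a\rangle\le\min(r_0,r_1)/\gamma$. Applying Jensen's inequality and taking the supremum over $v$ gives
$$E\min(r_0,r_1)\ge\gamma(1-b_0-b_1).$$
Finally, $\sin(\eta/2)\ge\eta/\pi\ge\gamma\operatorname{dist}(t,\mathcal T)/(2\pi^2)$. Inserting these two bounds into (E.2) proves (E.1).

*Part 4: The inclusions.* Push a stratification of $(P_0,P_1)$ through the kernels of optimal couplings with $(\widetilde P_0,\widetilde P_1)$. This gives a stratification of the latter pair with
$$\sum_aE|\widetilde\Phi_a-\Phi_a|\le W_n.$$
The same construction works in the reverse direction. The function $\psi$ is subadditive and positively homogeneous, and
$$\operatorname{dist}(z,[0,\infty))\le\psi(z)\le\sqrt2\,|z|.$$

Let $t\in\mathcal T$, with $\Phi=(r_0u,r_1ue^{it})$. Transfer this stratification, and pool the subgroups according to the grid point $2\pi j/N$ nearest to $\arg u$. The membership probabilities given arm and outcome are feasible values $x_{lj}$ in (2). Rounding costs at most $\pi/N$ per arm, and pooling cannot increase the cost. Hence $\widehat e(t)\le\sqrt2W_n+2\pi/N$, which proves the first inclusion.

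Conversely, a minimizer in (2) defines a stratification of $(\widetilde P_0,\widetilde P_1)$ with $E\,d_t(\widetilde\Phi)\le\widehat e(t)$. Transferring it back gives $E\,d_t(\Phi)\le\widehat e(t)+W_n$. If $b_0+b_1<1$, the second inclusion follows from (E.1). Otherwise $\mathcal T$ is the whole circle and the inclusion is trivial.

*Part 5: The rate.* Let $G_a$ and $\widetilde G_a$ be the true and estimated distribution functions of the angle on $[0,2\pi)$. The quantile coupling gives
$$W_n\le\sum_a\int_0^{2\pi}|\widetilde G_a-G_a|.$$
Under (C3), the propensity score is bounded away from zero and one. The Horvitz–Thompson estimator of $G_a(\theta)$ with the true score is unbiased, with variance $O(1/n)$ uniformly in $\theta$. Its integrated absolute error is thus $O_P(n^{-1/2})$.

The logistic coefficients are estimated with error $O_P(n^{-1/2})$, and $\mathbf X$ is bounded. Estimating the score and normalizing therefore multiplies the weights by $1+O_P(n^{-1/2})$, uniformly over units. This proves (ii). $\square$
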